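# The Cost of Kernel-based Screening for (Excursion) Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many simulator calls it takes to decide whether an uncertain input influences an excursion set. Influence is measured by the Hilbert–Schmidt Independence Criterion (HSIC) with the symmetric-difference kernel of Fellmann et al. A call only tells whether one point belongs to one set. If whole sets could be observed, separating independence from $\operatorname{HSIC}\ge\varepsilon$ would take of order $1/\varepsilon$ of them.

We show that the product designs in current use need of order $\varepsilon^{-2}$ calls. The best design fixed in advance needs $\varepsilon^{-1}\log^2(1/\varepsilon)$, even for convex sets. For sequential designs the geometry matters: the cost is $\varepsilon^{-1}\log\min(P,1/\varepsilon)$, where $P\ge2$ bounds the mean perimeter. All these orders are exact. For bounded perimeter, a sequentially chosen point evaluation is thus worth as much as an entire set, up to a constant.

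## 1 Introduction

Many simulators produce a region, such as a feasible domain or a polluted area, which can only be examined point by point. In a sensitivity analysis of such a model, the budget must be divided between trying new inputs and looking more closely at the sets already produced.

Fellmann et al. (2023a) brought HSIC (Gretton et al., 2005) and its ANOVA version (Da Veiga, 2021) to this setting by means of a characteristic kernel between sets. They evaluate $n$ sets at the same $m$ points, bound the quadratic risk by $O(1/n+1/m)$, and screen the inputs with independence tests. The method has been applied to pollutant maps (Fellmann et al., 2023b), and finite-element estimation is studied by Chamanian et al. (2026). Minimax lower bounds for estimating HSIC are known on general spaces when the outputs are fully observed (Cribeiro-Ramallo et al., 2026). We ask what screening must cost when they are not, and whether regular sets are cheaper to screen than rough ones. To our knowledge, neither question has been studied.

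The closest results concern a collection of coins with unknown biases. Grewal et al. (2026, Theorem 15) estimate their root mean square bias non-adaptively, and Graf et al. (2025) detect a nonzero vector of means adaptively. Both are sharp up to logarithmic factors. For populations with two types of coins, Jamieson et al. (2016) and Lee and Valiant (2019) show that fixing the sample sizes in advance loses one logarithm. Our questions turn on the exact logarithms, and need two further results. The first is a lower bound with biases of many magnitudes at once, which adds a logarithm in both the adaptive and the non-adaptive case. The second is a sequential estimator that uses the spatial coherence of the sets to go below this bound.

Section 2 recalls the framework and defines the designs. Section 3 states the main theorems and builds the tests. Section 4 derives the lower bounds from three test cases. The remaining proofs are in the appendix.

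## 2 Kernel-based screening from membership calls

### *2.1 HSIC for sets*

Let $\mathcal X=[0,1]^d$, $d\ge2$, with Lebesgue measure $\lambda$, and let $U$ be uniform on $[0,1]^p$, $p\ge2$. A *model* is a Borel function $g:\mathcal X\times[0,1]^p\to\mathbb R$. Its excursion sets are $\Gamma(u)=\{x:g(x,u)\le0\}$, and we write $\Gamma=\Gamma(U)$. The output kernel is
$$k_{set}(\gamma,\gamma')=e^{-L\lambda(\gamma\Delta\gamma')},\qquad L=1/(2\sigma^2)\text{ fixed}.$$

The input $U_1$ carries a continuous characteristic ANOVA kernel $1+\kappa$. Thus $\kappa(u,u')=\langle\phi(u),\phi(u')\rangle$ in a separable Hilbert space, with $\mathbb E\phi(U_1)=0$. We scale $\kappa$ so that $\|\phi\|\le1$. With primes denoting an independent copy,
$$H:=\operatorname{HSIC}(U_1,\Gamma)=\mathbb E[\kappa(U_1,U_1')\,k_{set}(\Gamma,\Gamma')].$$
By Fellmann et al. (2023a), $H=0$ if and only if $U_1$ and $\Gamma$ are independent. Constants $c,C$ and those implied by $\asymp$ depend only on $d$, $L$ and $\kappa$.

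### *2.2 Designs and regularity*

A *call* at $(x,u)$ returns $\mathbf 1_{\Gamma(u)}(x)$. We compare three kinds of design, all possibly randomized:

- A *product* design draws $n$ inputs and $m$ points in advance, for given $n$ and $m$, and makes all $nm$ calls.
- A *fixed* design draws any list of calls in advance.
- A *sequential* design chooses each call after seeing the previous answers.

The perimeter $\operatorname{Per}(\gamma)$ is the total variation of $\mathbf 1_\gamma$ in $(0,1)^d$. It is at most $2d$ for convex sets.

**Definition 2.1.** An *$\varepsilon$-test* accepts with probability at least $0.95$ when $H=0$, and rejects with probability at least $0.95$ when $H\ge\varepsilon$. We denote by $N_{prod}$, $N_{fix}$ and $N_{seq}$ the smallest worst-case number of calls of an $\varepsilon$-test of each kind, over the models with $\mathbb E\operatorname{Per}(\Gamma)\le P$. The benchmark $N_{full}$ is defined like $N_{seq}$, except that a call returns the whole set $\Gamma(u)$.

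We also use a finer measure of roughness. Let $X$ be uniform on $\mathcal X$ and $X'$ uniform on the dyadic cube of side $2^{-r}$ containing $X$, independently of $U$. Put
$$\omega_r=\mathbb P\big(\mathbf 1_\Gamma(X)\ne\mathbf 1_\Gamma(X')\big),\qquad D(M)=1+\sum_{0\le r\le\log_2M}\omega_r .$$
The sequence $\omega_r$ is nonincreasing, being twice the mean variance of $\mathbf 1_\Gamma$ within the cubes.

The Poincaré inequality $\int_Q|f-f_Q|\le C\operatorname{side}(Q)\,|Df|(Q)$ on open cubes (Ambrosio et al., 2000, Chapter 3) gives $\omega_r\le C2^{-r}\mathbb E\operatorname{Per}(\Gamma)$. Hence, for $P\ge2$ and $\varepsilon\le1/2$,
$$D(1/\varepsilon)\le C\log\min(P,1/\varepsilon).\tag{1}$$

## 3 Optimal screening for sets

### *3.1 Main results*

**Theorem 3.1.** *There is $\varepsilon_0>0$ such that, uniformly in $0<\varepsilon\le\varepsilon_0$ and $2\le P\le\infty$, the screening costs have the following exact orders. The last column gives the costs over the models whose sets $\Gamma(u)$ are all convex.*

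| | $\mathbb E\operatorname{Per}(\Gamma)\le P$ | convex sets |
|---|---|---|
| $N_{prod}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $N_{fix}$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ |
| $N_{seq}$ | $\varepsilon^{-1}\log\min(P,1/\varepsilon)$ | $\varepsilon^{-1}$ |
| $N_{full}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

The last row is the usual parametric rate. The sequential rate can be reached without knowing $P$.

**Theorem 3.2.** *For $0<\varepsilon\le1/2$ there is a sequential $\varepsilon$-test which, on every model, has error probabilities at most $1/40$ and makes at most $C\,D(1/\varepsilon)/\varepsilon$ calls in expectation.*

The cost is therefore $O(1/\varepsilon)$ whenever $\sum_r\omega_r<\infty$. This includes fractal boundaries whose $t$-neighborhood has mean volume $O(t^s)$ for some $s>0$.

### *3.2 Probes and non-sequential tests*

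A *probe* of order $k$ is a tuple $\mathbf x\in\mathcal X^k$. Let $(e_b)$ be an orthonormal family indexed by $b\in\{0,1\}^k$, and let $b(\mathbf x,u)$ record which points of $\mathbf x$ lie in $\Gamma(u)$. Define
$$\xi(\mathbf x,u)=\phi(u_1)\otimes e_{b(\mathbf x,u)},\qquad \mu(\mathbf x)=\mathbb E\,\xi(\mathbf x,U),\qquad H_k=\int_{\mathcal X^k}\|\mu(\mathbf x)\|^2d\mathbf x\le1 .$$
One value of $\xi$ costs $k$ calls. A *$(k,t)$-test* accepts with probability at least $2/3$ when $H=0$, and rejects with probability at least $2/3$ when $H_k\ge t$.

**Lemma 3.1.** *Let $\pi_k=e^{-L}L^k/k!$ and $t_k=k^6\varepsilon/(1+\sum_j\pi_jj^6)$. Then $H=\sum_{k\ge1}\pi_kH_k$. Moreover, $O(k)$ independent $(k,t_k)$-tests for each $k\ge1$ with $t_k\le1$ can be combined into an $\varepsilon$-test with error probabilities at most $1/40$.*

The identity expresses the kernel as a collision probability, as in the random binning of Rahimi and Recht (2007).

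**Proposition 3.1.** *For $0<t\le1$ there is a product $(k,t)$-test with at most $C/t$ inputs and $Ck/t$ points. There is also a fixed $(k,t)$-test with at most $Ck\,t^{-1}\log^2(2/t)$ calls.*

The fixed design examines many probes briefly and a few at length. This allocation is Levin's work investment strategy, as refined by Berman et al. (2014). A similar one is used by Grewal et al. (2026).

### *3.3 A sequential estimator*

We begin with a rule for abandoning unpromising probes. An *arm* is a source of i.i.d. Hilbert-valued vectors $\zeta_1,\zeta_2,\dots$, called pulls, with $\|\zeta_1\|\le1$. Write $h=\|\mathbb E\zeta_1\|^2$ and $v=\mathbb P(\zeta_1\ne0)$. After $n$ pulls, let $\bar\zeta_n$ be their mean and $K_n$ the number of nonzero ones, and set
$$R_n=\|\bar\zeta_n\|^2+\frac{1+K_n}{n^2}.$$

The rule has parameters $1\le\rho\le T$, where $T$ is a power of two.

1. Draw $V$ uniformly on $[0,1]$.
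2. For $n=1,2,4,\dots,T$, bring the number of pulls to $n$. If $V>\rho R_n$, stop and return $Z=0$.
3. If all checks are passed, let $W$ be the minimum of these $R_n$. Let $Y$ be the inner product of the means of two new batches of $T$ pulls, and return $Z=Y/\min(1,\rho W)$.

The weighting in the last step is that of Horvitz and Thompson (1952).

**Lemma 3.2.** *We have $\mathbb EZ=h$ and $\operatorname{Var}Z\le C(h+v/T)/\rho$. If $h=0$, the expected number of pulls is at most*
$$C\big(\sqrt\rho+\rho^2/T+\rho v\log(eT/\rho)\big).$$

The logarithm is multiplied by $v$. We make $v$ small by taking differences between nearby probes, in the spirit of multilevel Monte Carlo (Giles, 2008).

Fix $k\ge1$ and a power of two $M$. Let $r_i=2^i-1$, and let $I\ge1$ be the first index with $2^{dkr_I}>M$. For $0\le i<I$, the arms of *layer $i$* are the $A_i=2^{dkr_i}$ dyadic cubes of side $2^{-r_i}$ in $\mathcal X^k$. The arms of layer $I$ are $A_I=M$ independent uniform points of $\mathcal X^k$.

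To pull an arm of layer $i$, draw a new $U$ and draw $\mathbf X$ uniformly in the arm (in layer $I$, $\mathbf X$ is the point itself). Draw $\mathbf X'$ uniformly in the dyadic cube of side $2^{-r_{i-1}}$ containing the arm, and return
$$\zeta=\tfrac12\big(\xi(\mathbf X,U)-\xi(\mathbf X',U)\big).$$
For $i=0$ the second term is omitted. Apply the rule independently to every arm $a$ of every layer $i$, with $\rho=M/A_i$ and $T=2^iM$, and set
$$\widehat H_k=4\sum_{i=0}^I\frac1{A_i}\sum_aZ_{i,a}.$$

**Proposition 3.2.** *On every model, $\widehat H_k$ is unbiased for $H_k$ and*
$$\operatorname{Var}\widehat H_k\le C\big(H_k/M+1/M^2\big).\tag{2}$$
*If $H=0$, it makes at most $Ck^3M\,D(M)$ calls in expectation.*

A cost bound under the null is enough for testing, because a run that takes too long is itself a reason to reject.

## 4 Three test cases

The test cases share one construction. Let $B_0,\dots,B_A$ be disjoint Borel subsets of $\mathcal X$, with $\lambda(B_a)=w$ for $a\ge1$. For $z\in\{-1,1\}^A$ put
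$$\gamma(z)=B_0\cup\bigcup_{a:\,z_a=1}B_a .$$
We compare models taking these values with $A$ coins, whose tosses are independent signs with means $\delta=(\delta_1,\dots,\delta_A)$.

**Lemma 4.1.** *There is $c_0>0$, depending only on $L$ and $\kappa$, with the following property. Fix $N$ and finitely many rational vectors $\delta\in[-1,1]^A$. To each of them one can associate a random model, with sets of the form $\gamma(z)$, such that:*

1. *Every realization has $H\ge c_0w\|\delta\|^2$, and $H=0$ if $\delta=0$.*
2. *Any test with at most $N$ calls is imitated by a coin-tossing strategy, the same for all $\delta$, up to $0.01$ in rejection probability. The strategy is non-adaptive if the design is fixed. It tosses coin $a$ at most once for each distinct input $u$ called with a point of $B_a$.*

**Proposition 4.1.** *Let $A\ge A_0:=67^4$ and $0<\eta\le1$. There is a prior $\nu$ on finitely many rational vectors $\delta$, with $\nu(\|\delta\|^2\ge\eta)\ge0.9$, such that every strategy with a bounded number of tosses satisfies*
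$$\operatorname{KL}(\mathbb P_0\|\mathbb P_\nu)\le\frac{C\eta\tau}{A\log A}.$$
*Here $\mathbb P_0$ and $\mathbb P_\nu$ are the laws of the transcript under fair coins and under the prior, and $\tau$ is the expected number of tosses under $\mathbb P_0$. For non-adaptive strategies, $\log A$ can be replaced by $\log^2A$.*

We always take $\eta=\varepsilon/(c_0w)$. The strategy imitating an $\varepsilon$-test then rejects with probability at most $0.06$ under $\mathbb P_0$. It rejects with probability at least $0.9\times0.94$ under any prior with $\nu(\|\delta\|^2\ge\eta)\ge0.9$. Pinsker's inequality gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_\nu)\ge1.\tag{3}$$

### *4.1 A single slab*

Take $A=1$ and $B_0=\emptyset$. First let $B_1=\mathcal X$, with a rational $\delta$ such that $\varepsilon/c_0\le\delta^2\le2\varepsilon/c_0\le1/2$. Each toss contributes $-\frac12\log(1-\delta^2)\le\delta^2$ to the divergence. By (3), a test using at most $n$ distinct inputs needs $n\ge c/\varepsilon$. One call reveals the whole set here, so $N_{seq}\ge N_{full}\ge c/\varepsilon$.

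Next cut $\mathcal X$ into $\lfloor c_0/\varepsilon\rfloor$ equal slabs along the first coordinate. Let $B_1$ be a uniformly chosen slab and take $\delta=1$, so that $H\ge\varepsilon$. A product design with $m$ points meets $B_1$ with probability at most $mw$. If it does not, its answers are those of the null model $\Gamma\equiv\emptyset$. Hence $mw\ge0.9$, and $m\ge c/\varepsilon$.

All these sets are convex with perimeter at most $2$. So $N_{prod}\ge c\,\varepsilon^{-2}$ in both columns.

### *4.2 A stack of slabs*

Cut $\mathcal X$ into $A=\lfloor\min(P,c_0/\varepsilon)\rfloor$ equal slabs $B_1,\dots,B_A$, with $B_0=\emptyset$. Every $\gamma(z)$ has perimeter at most $P$, and $\eta=A\varepsilon/c_0\le1$. If $A\ge A_0$, Proposition 4.1 and (3) give $1\le C\varepsilon N/\log A$. Therefore
$$N_{seq}\ge c\,\varepsilon^{-1}\log\min(P,1/\varepsilon).$$
If $A<A_0$, this bound follows from Section 4.1.

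### *4.3 A disc with removable caps*

Take a disc of radius $1/4$ whose center is uniform on $[1/4,3/4]^2$, and inscribe a regular polygon with $A=\lfloor\varepsilon^{-1/4}\rfloor$ sides. Let $B_0$ be the closed polygon and $B_1,\dots,B_A$ the remaining caps, each multiplied by $[0,1]^{d-2}$. The base of $\gamma(z)$ is an intersection of the disc with half-planes. So $\gamma(z)$ is convex, with perimeter at most $\pi/2$. Since $w\asymp A^{-3}$, we have $\eta\le1$ and $A\ge A_0$ for small $\varepsilon$.

A fixed design is independent of the center, so each call falls in a cap with probability at most $4Aw$. We regard the center as part of the randomization of the coin strategy. That strategy is non-adaptive, with $\tau\le4NAw$. By Proposition 4.1 and (3),
$$1\le \frac{C\eta Nw}{\log^2A}\le\frac{C'\varepsilon N}{\log^2(1/\varepsilon)} .$$
This bounds $N_{fix}$ in both columns, and completes the lower bounds of Theorem 3.1.

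## 5 Conclusion

We have determined the order of the cost of HSIC screening from membership calls. Leaving the product design saves almost a factor $1/\varepsilon$. Convexity does not reduce the remaining $\log^2(1/\varepsilon)$ for fixed designs, while sequential designs replace it by at most the logarithm of the perimeter.

The results concern the null hypothesis of independence. The stronger hypothesis that $g$ does not involve $u_1$ is a different problem, in which calls differing only in $u_1$ can be compared. We have kept the bandwidth fixed, assumed no smoothness in $u$, and made no attempt to optimize the constants. Their dependence on $L$, and the numerical behavior of the sequential test at moderate budgets, remain to be studied.

## 6 Appendix

### *6.1 Standard tools*

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. in a separable Hilbert space, with $\|\zeta_1\|\le1$, mean $\theta$, $h=\|\theta\|^2$ and $\mathbb E\|\zeta_1\|^2\le v$. Let $Y$ be the inner product of the means of two independent batches of size $T$. Expanding both means around $\theta$ writes $Y-h$ as a sum of three orthogonal terms, and gives
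$$\mathbb EY=h,\qquad\operatorname{Var}Y\le2hv/T+v^2/T^2.\tag{4}$$

Bernstein's inequality in Hilbert space, a consequence of Pinelis (1994, Theorem 3.4), states that
$$\mathbb P(\|\bar\zeta_n-\theta\|\ge z)\le2\exp\Big(-\frac{nz^2}{2v+4z/3}\Big).\tag{5}$$
For $0<z\le v/2$ the right side is at most $2e^{-3nz^2/(8v)}$.

Finally, suppose that an unbiased estimator of $H_k$ satisfies (2) with $M\ge C'/t$, for $C'$ large enough. By Chebyshev's inequality, comparing it with $t/2$ separates $H_k=0$ from $H_k\ge t$ with errors at most $1/6$. We call this the *threshold test*.

### *6.2 Proofs*

#### 6.2.1 Proof of Lemma 3.1

Two sets $\gamma,\gamma'$ give the same pattern on a uniform probe of order $k$ with probability $(1-\lambda(\gamma\Delta\gamma'))^k$. Hence
$$H_k=\mathbb E\big[\kappa(U_1,U_1')(1-\lambda(\Gamma\Delta\Gamma'))^k\big].$$
This vanishes for $k=0$. Since $\sum_k\pi_k(1-x)^k=e^{-Lx}$, the identity follows.

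We have $\sum_k\pi_kt_k<\varepsilon$. So if $H\ge\varepsilon$, then $1\ge H_k\ge t_k$ for some $k\ge1$. A majority vote over $O(k)$ runs reduces both errors of the $(k,t_k)$-test to $2^{-k}/40$. We reject if any of these votes rejects. ∎

#### 6.2.2 Proof of Proposition 3.1

Write $h(\mathbf x)=\|\mu(\mathbf x)\|^2\in[0,1]$.

*Product design.* Draw $M$ uniform probes and two batches of $M$ inputs, shared by all probes. Compute $Y$ for each probe and average over the probes. Given the probes, the mean of this estimator is the average of $h$, which has variance at most $H_k/M$. By convexity and (4), its conditional variance has expectation at most $2H_k/M+M^{-2}$. So (2) holds, and the threshold test applies.

*Fixed design.* Let $J=\lceil\log_2(2/t)\rceil$. For $0\le j\le J$, draw $m_j=\lceil8\cdot2^{-j}/t\rceil$ uniform probes. At each of them, average $\xi$ over $n_j=\lceil11\cdot2^j\log(480/t)\rceil$ new inputs. Reject if, for some $j$, an average at level $j$ has norm at least $2^{-j/2}/2$.

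Since $m_j\le12\cdot2^{-j}/t$, there are at most $24/t$ probes, and the cost $k\sum_jm_jn_j$ is as stated. By (5) with $v=1$, with probability at least $0.9$ every average is at distance less than $2^{-j/2}/2$ from its mean. On this event the test accepts if $H=0$, and rejects if some probe of some level $j$ has $h\ge2^{-j}$.

Now $\sum_{j\le J}2^{-j}\mathbf 1\{h\ge2^{-j}\}\ge(h-2^{-J})/2$. If $H_k\ge t$, this gives $\sum_jm_j\mathbb P(h\ge2^{-j})\ge2$. Such a probe then exists with probability at least $1-e^{-2}$, and $0.1+e^{-2}<1/3$. ∎

#### 6.2.3 Proof of Lemma 3.2

All sums over $n$ run over the powers of two in $[1,T]$. We regard the first $T$ pulls as drawn in advance, so that $W$ is always defined. Given these pulls, step 3 is reached with probability $\min(1,\rho W)>0$, and $Y$ is independent of them. Hence $\mathbb EZ=h$.

*Variance.* If $v=0$ then $Z=0$, so assume $v>0$. Put $h_*=h+v/T$. By (4), $\mathbb EY^2\le h_*^2$ and $\operatorname{Var}Y\le2h_*/\rho$. Therefore
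$$\operatorname{Var}Z\le\frac{2h_*}\rho+\frac{h_*^2}\rho\,\mathbb E[1/W],$$
and it suffices to show that $\mathbb E[1/W]\le C/h_*$.

Let $F_n=n^2/(1+K_n)\ge1/R_n$. Since $K_n$ is binomial,
$$\mathbb E\frac1{(1+K_n)^2}\le\mathbb E\frac2{(K_n+1)(K_n+2)}\le\frac2{(nv)^2},$$
so $\|F_n\|_{L^2}\le\sqrt2\,n/v$. If $h\le v/T$, then $\mathbb E[1/W]\le\sum_n\mathbb EF_n\le3T/v\le6/h_*$.

If $h>v/T$, let $\mathcal E_n=\{\|\bar\zeta_n-\theta\|\ge\sqrt h/2\}$. Outside $\mathcal E_n$ we have $R_n\ge h/4$. Since $\sqrt h\le v$, inequality (5) gives $\mathbb P(\mathcal E_n)\le2e^{-3nh/(32v)}$. By Cauchy–Schwarz,
$$\mathbb E[1/W]\le\frac4h+\sum_n\mathbb E[F_n\mathbf 1_{\mathcal E_n}]\le\frac4h+\frac2h\sum_n\frac{nh}v\,e^{-3nh/(64v)}.$$
The last sum is over a dyadic sequence, so it is bounded by an absolute constant. As $h_*\le2h$, the variance bound follows.

*Cost.* If $h=0$, then $\mathbb ER_n\le2v/n+n^{-2}$. The check at $n$ is passed with probability at most $\min(1,\rho\mathbb ER_n)$, and passing it triggers at most $2n$ pulls. The expected number of pulls is thus at most
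$$1+2\sum_n\min(n,\rho/n)+2\sum_n\min(n,2\rho v).$$
The first sum is at most $4\sqrt\rho$. In the second, the terms with $n\le\rho^2/T$ add up to at most $2\rho^2/T$. There are at most $1+2\log_2(T/\rho)$ other terms, each at most $2\rho v$. ∎

#### 6.2.4 Proof of Proposition 3.2

For $0\le i<I$, let $\mu_i$ be the function obtained by averaging $\mu$ on each cube of layer $i$. Set $\mu_{-1}=0$ and $\mu_I=\mu$. The mean of an arm of layer $i$ is the value of $(\mu_i-\mu_{i-1})/2$ on it.

Let $\bar h_i$ and $\bar v_i$ be the averages of $h$ and $v$ over layer $i$, taken in expectation when $i=I$. Martingale increments are orthogonal, so
$$4\sum_i\bar h_i=\sum_i\|\mu_i-\mu_{i-1}\|_{L^2}^2=H_k .$$
This proves unbiasedness.

By Lemma 3.2, given the arms, the average of $Z$ over layer $i$ has a variance whose expectation is at most $C(\bar h_i+2^{-i}/M)/M$. The random choice of arms in layer $I$ adds at most $\bar h_I/M$. The layers are independent, and summing gives (2).

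Now assume $H=0$. By Lemma 3.1, $\mu=0$ almost everywhere, so almost surely all arms have $h=0$. Since $\log_2A_i\le dk2^i$, we have $\log(eT/\rho)\le Ck2^i$ in layer $i$. By Lemma 3.2, this layer uses on average at most
$$C\big(\sqrt{A_iM}+2^{-i}M+kM2^i\bar v_i\big)$$
pulls. The $A_i$ with $i<I$ are distinct powers of two not exceeding $M$, so the first two terms sum to $O(M)$.

For $i\ge1$, a pull is nonzero only if $\mathbf X$ and $\mathbf X'$ give different patterns. A union bound over the $k$ points yields $\bar v_i\le k\,\omega_{r_{i-1}}$. For $i\ge2$ we have $r_{i-1}-r_{i-2}=2^{i-2}$, so monotonicity gives
$$2^i\omega_{r_{i-1}}\le4\sum_{r_{i-2}<r\le r_{i-1}}\omega_r .$$
As $r_{I-1}\le\log_2M$, we obtain $\sum_i2^i\bar v_i\le CkD(M)$. Each pull costs at most $2k$ calls, which completes the proof. ∎

#### 6.2.5 Proof of Theorem 3.2

We build a $(k,t)$-test. Take a power of two $M\asymp1/t$ large enough for the threshold test. For each $0\le r\le\log_2M$, use two calls to draw an independent Bernoulli variable of mean $\omega_r$. Let $\widehat D$ be one plus their sum. Then $\mathbb E\widehat D=D(M)$, and
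$$\mathbb E[1/\widehat D]=\int_0^1\mathbb E\,x^{\widehat D-1}dx\le\int_0^1e^{-(D(M)-1)(1-x)}dx\le\frac2{D(M)} .$$

Compute $\widehat H_k$ independently of $\widehat D$. If it requires more than $C_1k^3M\widehat D$ calls, interrupt it and reject. Otherwise apply the threshold test.

When $H=0$, Proposition 3.2 and Markov's inequality bound the probability of interruption by $2C/C_1$, which is at most $1/6$ for $C_1$ large. When $H_k\ge t$, interruption can only increase the probability of rejection. So this is a $(k,t)$-test, and its expected cost on every model is at most $Ck^3D(M)/t$.

Now apply Lemma 3.1. Since $t_k\ge c\varepsilon$, we have $D(M)\le CD(1/\varepsilon)$ in every run. The result follows from
$$\sum_{k\ge1}k^4/t_k\le C/\varepsilon.\tag{6}$$
∎

#### 6.2.6 Proof of Theorem 3.1

The lower bounds are proved in Section 4.

For $N_{fix}$, combine Lemma 3.1, Proposition 3.1 and (6). The same combination of product tests uses $O(1/\varepsilon)$ inputs and $O(1/\varepsilon)$ points in total, and calling all pairs bounds $N_{prod}$.

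For $N_{seq}$, stop the test of Theorem 3.2 at $40$ times the bound on its expected cost given by (1). This adds at most $1/40$ to each error. Convex models are covered by taking $P=2d$.

For $N_{full}$, apply (4) and the threshold test to $\zeta=\phi(U_1)\otimes k_{set}(\Gamma,\cdot)$, for which $h=H$. ∎

#### 6.2.7 Proof of Lemma 4.1

Let $Q_\delta$ be the law of $A$ independent signs with means $\delta_a$. Choose an integer $q\ge100N^2$ such that all probabilities of all the $Q_\delta$ are multiples of $1/q$. For each $\delta$ there is then a list of $q$ sign vectors with empirical law exactly $Q_\delta$.

Cut the $(u_1,u_2)$-square into $q\times q$ equal cells. Independently for each interval of $u_1$, assign the list to the $q$ cells above it in uniformly random order. Let $y(u)$ be the vector assigned to the cell of $u$. Let $s(u_1)$ be $1$ for $u_1\ge1/2$ and $-1$ otherwise. Define
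$$\Gamma(u)=\gamma\big(s(u_1)y(u)\big),\qquad g(x,u)=1-2\cdot\mathbf 1_{\Gamma(u)}(x).$$

*Property 1.* In every realization, $y(U)$ has law $Q_\delta$ and is independent of $U_1$. With $\beta=(1-e^{-Lw})/2$,
$$k_{set}(\gamma(z),\gamma(z'))=\prod_a(1-\beta+\beta z_az_a').$$
So the conditional mean of $k_{set}(\Gamma,\Gamma')$ given $(U_1,U_1')$ is $F(s(U_1)s(U_1'))$, where $F(x)=\prod_a(1-\beta+\beta\delta_a^2x)$. Since $\kappa$ is centered,
$$H=c_\kappa\,\frac{F(1)-F(-1)}2,\qquad c_\kappa=\|\mathbb E[s(U_1)\phi(U_1)]\|^2 .$$
In particular $H=0$ when $\delta=0$.

We have $c_\kappa>0$, because a characteristic kernel separates the uniform laws on the two halves of $[0,1]$. The coefficients of $F$ are nonnegative, so $H\ge c_\kappa\beta(1-\beta)^{A-1}\|\delta\|^2$. Finally $\beta\ge Lwe^{-L}/2$, $1-\beta\ge e^{-Lw/2}$ and $Aw\le1$. We may take $c_0=c_\kappa Le^{-3L/2}/2$.

*Property 2.* A test visits at most $N$ cells. Given the vectors of the cells already visited, the vector of a new cell is drawn without replacement from the list. Its law is within $N/q$ of $Q_\delta$ in total variation. Up to an error $N^2/q\le0.01$, we may therefore give each new cell an independent vector of law $Q_\delta$.

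In this version, a call with $x\notin B_1\cup\dots\cup B_A$ has a known answer. A call with $x\in B_a$, $a\ge1$, reveals coordinate $a$ of the vector of the cell of $u$. That coordinate is either already known or a new toss of coin $a$. ∎

#### 6.2.8 Proof of Proposition 4.1

*The prior.* Choose a rational $\Delta_1>0$ with $\eta/100\le\Delta_1^2\le\eta/25$. For $1\le j\le J:=\lfloor\frac14\log_2A\rfloor$, put
$$\Delta_j=2^{1-j}\Delta_1,\qquad\alpha_j=\frac{2\eta}{AJ\Delta_j^2}.$$
Then $\alpha:=\sum_j\alpha_j\le67A^{-1/2}\le A^{-1/4}\le1/2$. Under $\nu$ the $\delta_a$ are independent. Each equals $\Delta_j$ or $-\Delta_j$ with probability $\alpha_j/2$ each, and $0$ with probability $1-\alpha$.

We have $\mathbb E\|\delta\|^2=2\eta$ and $\operatorname{Var}\|\delta\|^2\le2\eta\Delta_1^2\le2\eta^2/25$. Chebyshev's inequality gives $\nu(\|\delta\|^2\ge\eta)\ge0.9$. Summing two geometric series, we also have, for all $z\ge0$,
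$$\sum_j\alpha_j\min(1,\Delta_j^2z)^2\le\frac{C\eta z}{A\log A}.\tag{7}$$

*Decomposition.* We include the randomization of the strategy in the transcript. At any time, let $n_a$ and $S_a$ be the number and the sum of the tosses of coin $a$. The likelihood ratio of the equal mixture of $\pm\Delta_j$ against a fair coin is
$$\ell_{aj}=(1-\Delta_j^2)^{n_a/2}\cosh(S_a\operatorname{artanh}\Delta_j).$$
Under $\mathbb P_0$, the processes $\ell_{aj}$, $S_a$ and $S_a^2-n_a$ are martingales for the filtration of the whole transcript. At the final time,
$$\frac{d\mathbb P_\nu}{d\mathbb P_0}=\prod_a(1+x_a),\qquad x_a=\sum_j\alpha_j(\ell_{aj}-1),\qquad\mathbb E_0x_a=0 .$$

The function $f(x)=x^2/(1+x)$ is convex on $(-1,\infty)$, and $-\log(1+x)\le-x+f(x)$. Jensen's inequality with weights $\alpha_j/\alpha$ gives
$$f(x_a)\le\sum_j\alpha_j\frac{\alpha(\ell_{aj}-1)^2}{1-\alpha+\alpha\ell_{aj}} .$$
Each denominator is at least $1/2$, and also at least $\alpha|\ell_{aj}-1|$. Therefore
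$$\operatorname{KL}(\mathbb P_0\|\mathbb P_\nu)\le\sum_{a,j}\alpha_jE_{aj},\qquad E_{aj}=\mathbb E_0\min\{2\alpha(\ell_{aj}-1)^2,\,|\ell_{aj}-1|\}.\tag{8}$$

*Adaptive strategies.* Let $G_a$ be the maximum of $n_a+S_a^2$ over time. By Doob's inequality, $\mathbb E_0G_a\le5\,\mathbb E_0n_a$. Since $\Delta_j\le1/5$, we have $|\log\ell_{aj}|\le\Delta_j^2(n_a+S_a^2)$ at all times. On the event $\{\Delta_j^2G_a\le1\}$, this gives $|\ell_{aj}-1|\le2\Delta_j^2G_a$.

On the complementary event, consider the first time at which $\Delta_j^2(n_a+S_a^2)>1$. Just before it, $\ell_{aj}\le e$. One toss multiplies $\ell_{aj}$ by at most $6/5$, so $\ell_{aj}\le4$ at that time. By optional stopping, the final value satisfies
$$\mathbb E_0\big[(\ell_{aj}+1)\mathbf 1\{\Delta_j^2G_a>1\}\big]\le5\,\mathbb P_0(\Delta_j^2G_a>1).$$

Together, the two cases give $E_{aj}\le5\,\mathbb E_0[\min(1,\Delta_j^2G_a)^2]$. We insert this in (8), apply (7), and use $\sum_a\mathbb E_0G_a\le5\tau$. This is the first bound.

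*Non-adaptive strategies.* Condition on the randomization, so that each $n_a$ is deterministic. Then $\mathbb E_0|\ell_{aj}-1|\le2$ and
$$\mathbb E_0(\ell_{aj}-1)^2=\frac{(1+\Delta_j^2)^{n_a}+(1-\Delta_j^2)^{n_a}}2-1\le\cosh(n_a\Delta_j^2)-1 .$$
Let $b=\log(1/\alpha)\ge\frac14\log A$. The function $(\cosh z-1)/z^2$ is increasing and $\cosh b-1\le1/\alpha$. So $\alpha(\cosh z-1)\le(z/b)^2$ for $0\le z\le b$, and hence
$$E_{aj}\le2\min(1,\Delta_j^2n_a/b)^2 .$$
By (7) and (8), the conditional divergence is at most $C\eta\sum_an_a/(A\log^2A)$. Averaging over the randomization gives the second bound. ∎
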